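# Multiagent Reinforcement Learning: Exact Worst-Case Accuracy of Restarted Replicator Dynamics in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Akchurina's Nash-DE algorithm runs replicator dynamics in a discounted stochastic game, averages the policies over the run, and restarts from the average. We determine its worst-case accuracy when the model is exact, the initial policies are uniform and the runs are long. For every discount factor $\gamma\in(0,1)$, the worst-case error, as a fraction of the range of possible values, is $\min\{2\gamma,1\}$ in two-agent zero-sum games, $\min\{\frac12+\gamma,1\}$ in two-agent general-sum games, and $1$ with three or more agents. The first run meets these bounds up to a term that vanishes with its length. We construct games in which, for all sufficiently long runs, the error of every iterate is at least the bound minus an arbitrarily small prescribed constant. In particular, Nash-DE need not converge even in zero-sum games, however small the discount factor.

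**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; I.2.11 [Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** stochastic games, replicator dynamics, restarts, approximate equilibria, lower bounds

## 1. INTRODUCTION

Agents that learn by exponential weights in a zero-sum matrix game may cycle forever, but their average strategies approach equilibrium [6]. Does averaging remain useful when the game has several states? The payoff of an action then depends on the values of other states, which change as the agents learn. An action can look good whenever it is tested during learning and still be bad against the averaged policies.

Akchurina [1] proved that the time average of multi-state replicator dynamics is an approximate equilibrium under several conditions, among them that certain covariances along the trajectory are small. Her algorithm Nash-DE repeatedly restarts from the average, on the experimentally supported assumption that these conditions then hold more and more precisely. This leaves open what the algorithm guarantees without the conditions, and whether restarts improve that guarantee.

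Several negative results are related. Replicator time averages can cycle in general-sum matrix games [7, 9]. Fictitious play has worst-case error $1/2$ in bimatrix games [4, 8]. There are also topological [11] and computational [5] obstacles to finding equilibria of general-sum games. These do not apply to zero-sum stochastic games. For those, Kovařík and Lisý [10] gave a specially designed no-regret rule that fails when it is run separately in each state. Zhang et al. [12] proved convergence of averaged policies under slow value updates, and observed numerically that natural policy gradient with exact values behaves much worse. The continuous-time version of that method is the dynamics of [1]. Neither [10] nor [12] treats restarts or gives a matching bound for this dynamics.

In this paper we find the exact worst-case error of Nash-DE with an exact model, a uniform start and long runs. It is given in Table 1, and it is the same after one run as after any number of restarts.

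**Table 1: Worst-Case Relative Error for Long Runs, $0<\gamma<1$**

| Class of games | $\varepsilon^*$ |
|---|---|
| 2 agents, zero-sum | $\min\{2\gamma,1\}$ |
| 2 agents, general-sum | $\min\{\frac12+\gamma,1\}$ |
| $n\ge3$ agents | $1$ |

For comparison, agents that ignore the future and play an equilibrium of the immediate rewards have relative error at most $\gamma$. For $\gamma\ge1/2$ the guarantee of Nash-DE is that of an arbitrary profile, even in zero-sum games.

The main work is the zero-sum lower bound. We build a game that sustains an oscillation on ever longer time scales, and in which averaging prepares the same oscillation for the next run. Three ingredients have precedents. States serve as gates in the reductions of [5]. Large excursions caused by slowly accumulated payoffs in a $2\times2$ game appear in [3]. The term $1/2$ comes from the averaging argument and the triangular payoffs of [4, 8].

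Section 2 contains the definitions and the upper bounds. Section 3 constructs the game and analyzes one run. Section 4 treats the restarts and completes the proof, and section 5 discusses the scope of the result.

## 2. PRELIMINARIES

*Definition 1.* A discounted stochastic game has finitely many states, $m^k$ actions for agent $k$, transition probabilities, rewards $r^k$ bounded in absolute value by $R_{\max}$, and a discount factor $\gamma$. For a stationary profile $x$, let $v^k_s(x)$ be the discounted value to agent $k$ in state $s$. Let $Q^k_{sa}(x)$ be this value when the agent's first action is replaced by $a$.

*Definition 2.* Put $D=2R_{\max}/(1-\gamma)$. The *relative error* of $x$ is
$$\operatorname{err}(x)=\frac1D\max_{k,s,\hat x^k}\big[v^k_s(\hat x^k,x^{-k})-v^k_s(x)\big]\in[0,1].$$

*Definition 3.* A *run* is a solution of
$$\dot x^k_{sa}=[Q^k_{sa}(x)-v^k_s(x)]\,x^k_{sa}.\tag{1}$$
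Nash-DE with run lengths $T_1,T_2,\dots$ starts from the uniform profile $x^{(0)}$. The iterate $x^{(i)}$ is the average over $[0,T_i]$ of the run that starts at $x^{(i-1)}$. In [1] all $T_i$ are equal.

We will use (1) in the form
$$x^k_{sa}(t)\ \propto\ x^k_{sa}(0)\exp\int_0^tQ^k_{sa}(x(\sigma))\,d\sigma.\tag{2}$$

### 2.1 Useful Theorems

**THEOREM 1.** *In every two-agent game of a class in Table 1,*
$$\operatorname{err}(x^{(1)})\le\varepsilon^*+\frac{\ln(m^1m^2)}{DT_1}.$$

PROOF. Shift and scale the rewards into $[0,1-\gamma]$, which changes the run length to $T=DT_1$. Discounted continuation payoffs then lie in $[0,\gamma]$. So a deviation gains at most its gain in immediate reward plus $\gamma$. Fix a state. Write $x(t),y(t)$ for the two strategies there, $\bar x,\bar y$ for their averages, and $r$ for the reward of agent 1.

By (1), $\int_0^T(Q^k_{sa}-v^k_s)\le\ln m^k$. In the zero-sum case we add these inequalities for an action $a$ of agent 1 and an action $b$ of agent 2:
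$$r(a,\bar y)-r(\bar x,b)\le\gamma+\ln(m^1m^2)/T.$$
This bounds the immediate gain of either agent and gives $2\gamma$.

In the general case, (2) implies that the cumulative payoff of $x(t)$ on $[0,t]$ is within $\ln m^1$ of that of the best action. Therefore
$$\int_0^T\big[r(a,y(\sigma))-r(x(t),y(\sigma))\big]d\sigma\le\ln m^1+\gamma t+(1-\gamma)(T-t).$$
Averaging over $t$ gives $r(a,\bar y)-r(\bar x,\bar y)\le\frac12+\ln(m^1)/T$. The same argument applies to agent 2. □

From now on $R_{\max}=1-\gamma$, so values lie in $[-1,1]$ and $D=2$.

*Definition 4.* A *network* is a finite set of nodes. Each node has a matrix whose entries have the form $w_0+\sum_sw_sv_s$, where the sum is over nodes and
$$W:=\sum_s|w_s|\le\gamma,\qquad|w_0|\le1-W.\tag{3}$$
The row agent receives the entry and the column agent pays it. Given mixed strategies at all nodes, $v_s$ is the expected entry at $s$. At a node whose value occurs in no entry, the two agents may have different constants $w_0$.

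**LEMMA 1.** *Given a network and positive rational initial probabilities, there is a two-agent stochastic game in which Nash-DE, started from the uniform profile, reproduces the runs and averages of the network. The game is zero-sum if the two agents' constants agree everywhere.*

PROOF. Use states $s^+$ and $s^-$ for each node $s$. Agent 1 chooses the row in $s^+$, and agent 2 chooses it in $s^-$. A term $w_sv_s$ becomes a transition of probability $|w_s|/\gamma$ to a copy of $s$. This copy has the same sign as the current state if $w_s>0$, and the opposite sign otherwise.

To give an agent the constant $w_0$, give it the reward $(1-\gamma)w_0/(1-W)$. Send the remaining probability $1-W/\gamma$ to absorbing states whose values to that agent are $\pm1$, with mean $w_0/(1-W)$. Opposite constants need only zero-sum absorbing states.

The profiles that agree in $s^+$ and $s^-$ for all $s$ form a convex set invariant under (1). On this set the payoffs are those of the network. Finally, replace each action by a number of identical copies proportional to its initial probability, with the same total in all states. By (2), copies keep equal probabilities. □

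*Definition 5.* Let $V_s(t)=\int_0^tv_s$. A *signal* is an expression $H=w_0t+\sum w_sV_s$, with norm $\|H\|=|w_0|+\sum|w_s|$.

If $\|H\|\le\gamma$, then $\dot H$ is an allowed entry. By (2), a node with one column and entries $\lambda\dot H_a$ satisfies
$$V(t)=\ln\sum_ax_a(0)e^{\lambda H_a(t)}.\tag{4}$$
Consider the case of two rows, *off* with entry $0$ and *on* with entry $\lambda\dot H$. We write $[H]_\lambda$ for the signal $V/\lambda$. If the initial log-odds of *on* are $\ell$, then
$$\big|[H]_\lambda-(H+\ell/\lambda)_++(\ell/\lambda)_+\big|\le(\ln2)/\lambda.\tag{5}$$

## 3. LOWER BOUND THEOREM

**THEOREM 2.** *Let $\gamma\in(0,1)$ and $\eta>0$. For each class in Table 1 there are a game in that class and a number $T_0$ with the following property. If $T_i\ge T_0$ and $T_{i+1}\ge\sqrt{T_i}$ for all $i$, then*
$$\operatorname{err}(x^{(i)})\ge\varepsilon^*-\eta\qquad\text{for all }i\ge0.$$

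The game consists of modules arranged in a ring. Given a time scale $X$, a module follows a prescribed schedule, during which a node has a high value although its successors almost always have low values. *Clock* modules use this surplus to give the next stage a time scale of about $9X$. *Display* modules use it to make the average policy exploitable. Four *batteries* start the ring and are recharged by averaging.

Fix $\theta\in[1/2,1)$ close to 1, and then a large $K_0\ge100$. Put $c=(2-4\gamma)_+$ for the two-agent general-sum class and $c=0$ otherwise. Further agents are added at the end of section 4.

### 3.1 Modules

A module has a parameter $K$, equal to 5 for a clock and to $K_0$ for a display. Let $\kappa>0$ be a small rational number and $h=\kappa^{16}$. In this subsection, $O(\cdot)$ hides absolute constants.

Each node of a module has a *base* row 0 and a *base* column 0. Every other row or column $\alpha$ has its own control signal $F_\alpha$, with $\|F_\alpha\|\le(1-\theta)\gamma/2$. Base actions have control zero. The entry in row $a$ and column $b$ is
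$$A_{ab}+\dot F_a-\dot F_b.$$
Each node also has a *schedule* $(a(\tau),b(\tau))$ for $\tau\in[2,K+2]$, which consists of base actions except where stated.

**The top node.** Choose equally spaced points
$$4<\sigma_1<\sigma_1'<\dots<\sigma_\nu<\sigma_\nu'<K$$
with all gaps at most $h/2$. Put $\sigma_{\nu+1}=K+\frac14$ and $\sigma'_{\nu+1}=K+\frac13$. For $1\le a,b\le\nu$, schedule row $a$ on $(\sigma_a,\sigma_{a+1})$ and column $b$ on $(\sigma'_b,\sigma'_{b+1})$.

For $0\le a,b\le\nu$, let $I_a$ and $J_b$ be the parts of $[4,K]$ on which row $a$ and column $b$ are scheduled. They are intervals of length at most $h$. Each pair $(a,b)$ has a *spike node*, defined below, with value $g_{ab}$. Set
$$A_{ab}=\theta[\gamma g_{ab}-(1-\gamma)].$$

A display has two additions. First, the row agent alone receives a *bonus* $\theta c$ if $a=0$ or $b\le a$. Second, there is a *shadow row* $*$, which has no bonus and is never scheduled:
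$$A_{*0}=A_{*\nu}=-\theta,\qquad A_{*b}=\theta[\varsigma-\gamma g_{0b}]\quad(0<b<\nu),$$
$$\varsigma=\min\{1-\gamma,\ c-(1-\gamma)+2\gamma\theta\}.$$

**The spike nodes.** A spike node is $2\times2$, with $A_{11}=\theta$ and the other three terms equal to $-\theta$. For the node belonging to $(a,b)$, we cover $I_a\cup J_b$ by one or two intervals $[p,q]$.

- If $I_a$ and $J_b$ are at distance at least $h^{1/4}$, use their closures and put $d=h^{1/2}$.
- Otherwise use their closed convex hull and put $d=h^{1/8}$.

For each covering interval, schedule column 1 on $(p-d,q)$ and row 1 on $(p,q+d)$. Non-base actions are thus scheduled for a total time $O(\kappa^2)$.

All entries satisfy (3). The log-odds of $\alpha$ against the base action are $u_\alpha=F_\alpha+R_\alpha$, where
$$\dot R_a=\sum_by_b(A_{ab}-A_{0b}),\qquad\dot R_b=\sum_ax_a(A_{a0}-A_{ab}).\tag{6}$$
The bonus is included in the first formula only. Note that $|\dot R_\alpha|\le2$.

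Given functions $f_\alpha(\tau)$, we define the *ideal motion* by substituting $f_\alpha$ for $F_\alpha$ and the schedules for the strategies. This gives ideal values $g^*_{ab}$, solutions $R^*_\alpha$ of (6) with $R^*_\alpha(2)=0$, and $u^*_\alpha=f_\alpha+R^*_\alpha$. Base actions have $u^*=0$. An agent is *strict* at $\tau$ if its scheduled action is the unique maximizer of $u^*$.

**LEMMA 2.** *For small $\kappa$ there are continuous piecewise linear functions $f_\alpha$ such that:*

1. *$f_\alpha=-\kappa\tau$ outside $(3,K+1)$, and $f'_\alpha$ has total variation $O(K\kappa)$.*
2. *$g^*_{ab}=\theta$ on the covering intervals, and $g^*_{ab}=-\theta+O(\kappa^2)$ elsewhere.*
3. *In each node, at least one agent is strict at every $\tau$. Both are strict at all but finitely many $\tau$, and at $\tau=K+2$.*

PROOF. We prescribe $u^*_\alpha$ and put $f_\alpha=u^*_\alpha-R^*_\alpha$. Outside $(3,K+1)$ we take $u^*_\alpha=-\kappa\tau+R^*_\alpha$. Where nothing is prescribed, we interpolate linearly.

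*Spike nodes.* Here $R^*_\alpha=O(\kappa^2)$, so $u^*_\alpha<0$ outside $(3,K+1)$. For each covering interval, with $l=q-p$, prescribe

- for row 1: $u^*/(2\theta)=-d,\ l,\ -l$ at $\tau=p-d,\ q,\ q+2d$;
- for column 1: $u^*/(2\theta)=-l,\ l,\ -d$ at $\tau=p-2d,\ p,\ q+d$.

The signs agree with the schedule. The row agent has ties at $p$ and $q+d$, and the column agent at $p-d$ and $q$. By (6), the row control is constant on $[p-d,q]$ and the column control is constant on $[p,q+d]$.

On the pieces of length $2d$ the slopes are $O(l/d)=O(\kappa^2)$. Between two covering intervals they are $O(h^{1/4})$. On the first and last pieces they are $O(K\kappa)$. The number of pieces is bounded, so all three claims follow.

*Top node.* First ignore the bonus and the shadow row. On $[4,K]$, all spike nodes in the scheduled row or column have ideal value $\theta$, so $\dot R^*_\alpha=0$. Elsewhere $\dot R^*_\alpha$ is a step function of size $O(\kappa^2)$ with a bounded number of jumps. For rows $a\ge1$ prescribe
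$$u^*_a(\tau)=\frac{\kappa}{\nu K}\sum_{i\le a}(\tau-\sigma_i)\quad\text{on }[\tfrac72,K],$$
$$u^*_a(\tau)=u^*_a(K)-4(\tau-K)u^*_\nu(K)\quad\text{on }[K,K+\tfrac12].$$
For columns, replace $\sigma_i$ by $\sigma'_i$ and 4 by 3. The maximizers follow the schedule, and the ties are at the distinct points $\sigma_i,\sigma_i'$. Each $f_\alpha$ has a bounded number of pieces, with slopes $O(K\kappa)$.

Now keep these controls and restore the bonus. It lowers $u^*_a$ only while $b(\tau)>a$, which happens after row $a$ has had its turn. For the shadow row take $f_*=-\kappa\tau$. The choice of $\varsigma$ gives $\dot R^*_*\le0$, so $u^*_*<0$ throughout. □

Let $v^0=\theta[-\gamma\theta-(1-\gamma)]$, and let $v^*$ be the ideal value of the top node of a clock. For small $\kappa$,
$$\Lambda:=\int_2^7(v^*-v^0)\,d\tau=2\theta^2\gamma+O(\kappa)\ge\gamma/4.\tag{7}$$

### 3.2 Activation and Rest

**LEMMA 3.** *For every $\delta>0$ there is $\delta'\in(0,1)$, depending only on $\delta$ and the module, with the following property. Suppose that $X\ge1/\delta'$ and, for all $\alpha$,*
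$$|F_\alpha(X\tau)-Xf_\alpha(\tau)|\le\delta'X\ \text{ on }[2,K+2],\qquad|R_\alpha(2X)|\le\delta'X,$$
*where for the shadow row only the upper bound on $R_\alpha$ is required. Then:*

1. *In each node, the probability of unscheduled play at time $X\tau$, integrated over $\tau\in[2,K+2]$, is at most $\delta$.*
2. *$R_\alpha(t)\le\kappa t$ at $t=(K+2)X$.*
3. *The top node of a clock satisfies $\big|\int_{2X}^{7X}(v-v^0)\,dt-\Lambda X\big|\le\delta\Lambda X$.*

PROOF. Take any sequence of instances with $\delta'\to0$. The functions $u_\alpha(X\tau)/X$ are uniformly Lipschitz. The bounded functions $\dot F_\alpha(X\tau)$ converge weakly to $f'_\alpha$.

Consider a node whose terms $A_{ab}(X\tau)$ converge weakly to their ideal versions. Let $\tau_0\ge2$ be maximal such that both strategies converge to the schedule in $L^1[2,\tau_0]$. By (6), the rescaled log-odds converge to $u^*_\alpha$ at $\tau_0$. For the shadow row we have, and need, only the corresponding upper bound.

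Suppose $\tau_0<K+2$. One agent is strict at $\tau_0$. By the Lipschitz bound, its scheduled action keeps a lead proportional to $X$ on a fixed interval after $\tau_0$, so its strategy converges there. By (6), the other agent's rescaled log-odds converge on that interval. That agent is strict almost everywhere, so its strategy also converges. This contradicts the choice of $\tau_0$.

Thus both strategies converge in $L^1[2,K+2]$, and the value of the node converges weakly to its ideal value. We apply this first to the spike nodes, whose $A_{ab}$ are constants, and then to the top node. Claims 1 and 3 follow. Claim 2 follows from $u^*_\alpha(K+2)<0$. □

**LEMMA 4.** *Suppose that $F_\alpha(t)\le-\kappa t+C_0$ on $[t_1,t_2]$ and $R_\alpha(t_1)\le\kappa t_1+C_0$ for all $\alpha$. Then there is a constant $C$, depending only on the module and $C_0$, such that on this interval:*

1. *All non-base probabilities are at most $Ce^{-\kappa(t-t_1)}$.*
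2. *$R_*$ increases by at most $C$, and every other $R_\alpha$ changes by at most $C$.*
3. *The top node of a clock satisfies $\int|v-v^0|\le C$.*

PROOF. Call a quantity *decaying* if it is at most a constant times $e^{-\kappa(t-t_1)}$. If $R_\alpha$ increases by a bounded amount, the probability of $\alpha$ is decaying, since it is at most $e^{u_\alpha}$.

In a spike node, $R_\alpha$ is nonincreasing for column 1, so $y_1$ is decaying. For row 1 we have $\dot R_\alpha=2\theta y_1$, so $x_1$ is decaying too. Since $|g+\theta|\le2(x_1+y_1)$, the quantity $G=\max_{a,b}|g_{ab}+\theta|$ is decaying.

In the top node $\dot R_b\le2G$, because $A_{*0}$ is the smallest term in the shadow row. Hence $1-y_0$ is decaying. Next, $|\dot R_a|\le2G+2(1-y_0)$ for $a\ne*$, and $\dot R_*\le2(1-y_0)$. Hence $1-x_0$ is decaying. Finally $|\dot R_b|\le2G+2x_*$, and in a clock $|v-v^0|$ is decaying. □

### 3.3 The Ring

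There are $M$ *stages*, each consisting of a clock and a display. Stage $j$ has a *timer* signal $Z_j$. If $V_j$ is the cumulative value of the top node of its clock, put
$$Y_j=\frac9\Lambda(V_j-v^0t),$$
$$Z_j=Y_{j-1}\ \ (2\le j\le M),\qquad Z_1=Y_M+E_1,\qquad Z_0=Z_M+E_0.$$

To define $E_0$ and $E_1$, fix $j_0$ with $8^{j_0-2}\ge K_0$. The *selector* is a one-column node with entries $\lambda_0\dot Z_j$ for $j_0\le j\le M$, where $\lambda_0=\gamma^2/72$. If $V$ is its cumulative value, put $S=3\cdot10^{j_0}V/\lambda_0$. The four *batteries* are the nodes that define
$$B_i=[t-S]_{i\beta}\qquad(i=1,2,8,16),$$
where $16\beta\|t-S\|=\gamma$. Put $E_1=4(B_2-B_1)$ and $E_0=4(B_{16}-B_8)$.

It remains to specify the controls. Extend $\varphi_\alpha(\tau)=f_\alpha(\tau)+\kappa\tau$ by zero, and write it as $\sum_lc_l(z_l-\tau)_+$ with $z_l\in[3,K+1]$. In stage $j$ set
$$F_\alpha=-\kappa t+\sum_lc_l[z_lZ_j-t]_\lambda-\|\varphi_\alpha\|_\infty[15Z_{j-1}-t]_\lambda.\tag{8}$$
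We call the two-row nodes in (8) *gates*.

By (7), $\|Y_j\|\le72/\gamma$. So $\lambda\le1$ can be chosen, depending only on $\gamma$ and $K_0$, such that all gates satisfy (3). Lemma 2 then gives
$$\|F_\alpha\|\le C_1\kappa,\tag{9}$$
where $C_1\ge1$ depends only on $\gamma$ and $K_0$. In particular it is independent of $\kappa$ and $M$.

The remaining constants are chosen in the following order.

1. $\kappa$ is small in terms of $\gamma,\theta,K_0,\eta$.
2. $\delta=\min\{\kappa^2,h_0/2\}$, where $h_0\le1$ is the least total time for which an action other than the shadow row is scheduled. Then $\delta'$ is given by Lemma 3 for both kinds of module.
3. $M>j_0$ satisfies $K_0^2\,8^{1-M}\le\delta'/1000$.
4. $\pi>0$ is small, with $\pi\le h_010^{-2M-3}$.
5. $L_0$ is large, and then $T_0$ is large.

*Definition 6.* A profile with positive probabilities is *armed with charge $L$* if:

- **(A1)** In each battery the log-odds of *on* are within $3j_0+2$ of $-L$.
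- **(A2)** In all other nodes, every action except a shadow row has probability at least $\pi$.
- **(A3)** The action *off* of every gate, and both base actions of the top node of every clock, have probability at least $1/(10K_0)$. Every non-base action of a spike node has probability at most $\kappa$.

### 3.4 One Run

Start from an armed profile with $L\ge L_0$. From now on $O(1)$ may depend on the network and on $\pi$, but not on $L$, on time or on the armed profile. Put $X_1=2L/\beta$ and $X_0=X_1/8$. By (4) and (5),
$$S=3\cdot10^{j_0}\max_{j_0\le j\le M}Z_j+O(1),\qquad B_i=\Big(t-S-\frac{X_1}{2i}\Big)_++O(1),\tag{10}$$
$$F_\alpha=-\kappa t+Z_j\varphi_\alpha(t/Z_j)-\|\varphi_\alpha\|_\infty(15Z_{j-1}-t)_++O(1).\tag{11}$$
The term $Z_j\varphi_\alpha(t/Z_j)$ means zero if $Z_j\le0$, and it never exceeds $\|\varphi_\alpha\|_\infty t/3$. Consequently $F_\alpha\le-\kappa t+O(1)$ whenever
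$$(K+1)Z_j<t\qquad\text{or}\qquad15Z_{j-1}>2t\qquad\text{or}\qquad3Z_j>t.\tag{12}$$

**LEMMA 5.** *There are $X_2,X_3,\dots$ with $8\le X_{k+1}/X_k\le10$ such that, for $1\le j\le M$ and positive $k\equiv j\pmod M$:*

1. *Each module of stage $j$ satisfies the hypotheses of Lemma 3 on its activation intervals $[2X_k,(K+2)X_k]$. On the complementary intervals it satisfies those of Lemma 4 with $C_0=O(1)$.*
2. *$Z_j=O(1)$ on $[0,2X_{j-1}]$. For $k\ge2$, $Z_j=X_k+O(1)$ on $[7X_{k-1},2X_{k+M-1}]$.*
3. *$S=O(1)$ on $[0,(K_0+2)X_1]$, and $S\ge2t$ for $t\ge X_{j_0}$.*

PROOF. *Step 1: the ring does not start early.* Suppose that $F_\alpha\le-\kappa t+1$ on an initial interval for all controls of a clock. We repeat the proof of Lemma 4 using (A3), with absolute constants $C'$ and $C''$.

In each spike node $y_1\le2\kappa e^{1-\kappa t}$, so $R_\alpha$ increases by at most $4e$ for row 1. Hence $G\le C'\kappa e^{-\kappa t}$. Each $R_\alpha$ of the top node therefore increases by at most $2C'$, and its non-base probabilities sum to at most $C''K_0e^{-\kappa t}$. By (9),
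$$|v-v^0|\le(C'+C_1C''K_0)\,\kappa e^{-\kappa t}.$$
Thus $|Y_j|\le C_2$, where $C_2$ depends only on $\gamma$ and $K_0$.

Conversely, suppose that all $|Y_j|\le C_2+1$ up to a time $t\le X_1/64$. The batteries then have log-odds at most $-L/2+O(1)$, so (4) gives $|E_0|,|E_1|\le1$. By (4) and (A3), every gate has $|V|\le(K_0+1)(C_2+2)$. For small $\kappa$, (9) gives $F_\alpha\le-\kappa t+1$.

By continuity, $|Y_j|\le C_2$ throughout $[0,X_1/64]$, and all modules satisfy the hypotheses of Lemma 4 there.

*Step 2: consequences of claim 1.* Fix $C_0=O(1)$ larger than $1$, $\ln(1/\pi)$ and the error in (11). This fixes the constant in Lemma 4. When activation $k$ of a clock ends, define $X_{k+1}$ as the value of the next stage's timer at time $7X_k$.

Suppose claim 1 holds before a time $t^*\ge X_1/64$, both for completed activations and for the elapsed parts of complementary intervals. All statements in this step concern times up to $t^*$.

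By Lemma 4, each $Y_j$ changes by $O(1)$ before its first activation and between activations. The inputs of the selector are therefore $O(1)$ until $2X_{j_0-1}\ge(K_0+2)X_1$. If $t\ge X_{j_0}$, take the largest $k$ with $X_k\le t$. One of $k-j_0+1,\dots,k$ is congruent to an index in $\{j_0,\dots,M\}$, and the corresponding timer is at least $10^{-j_0}t-O(1)$. With (10), this proves claim 3.

Now (10) shows, for $i=0,1$, that
$$E_i=X_i+O(1)\quad\text{on }[X_i/2,(K_0+2)X_1].\tag{13}$$
It also shows that $-O(1)\le E_i\le X_i+O(1)$ always, and that $E_i=O(1)$ before $X_i/4$ and after $X_{j_0}$. Claim 2 follows.

*Step 3: continuation past $t^*$.* Consider an activation $k\equiv j$ that ends at $t^*$. During it, claim 2 and the estimates on $E_i$ give
$$Z_j=X_k+O(1),\qquad15Z_{j-1}\le15X_{k-1}+O(1)<2X_k.$$
So (11) gives $F_\alpha(X_k\tau)=X_kf_\alpha(\tau)+O(1)$. By $|\dot R_\alpha|\le2$ and Lemma 4,
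$$|R_\alpha(2X_k)|\le2(K+2)X_{k-M}+O(1)\le\delta'X_k.$$
Here the term with $X_{k-M}$ is omitted if $k\le M$, and only the upper bound is asserted for the shadow row. Thus Lemma 3 applies. Its claim 2 supplies the initial condition of Lemma 4 for the next interval.

If the module is a clock, the next timer increases by $(9\pm9\delta)X_k+O(1)$, from a value of size at most $8^{1-M}X_k+O(1)$. Hence $8\le X_{k+1}/X_k\le10$.

Now consider a module that lies in a complementary interval at and just after $t^*$, and whose next activation is $k$. One of the strict inequalities (12) holds at $t^*$:

- Before $2X_{k-1}$, the first holds. Either $Z_j=O(1)$, or $Z_j\le X_{k-M}+O(1)$ and $t^*\ge(K+2)X_{k-M}$.
- On $[2X_{k-1},7X_{k-1}]$, the second holds, since $Z_{j-1}=X_{k-1}+O(1)$.
- On $[7X_{k-1},2X_k]$, the third holds, since $Z_j=X_k+O(1)$.

For $k=1,2$ these assertions use (13). By continuity, (12) persists beyond $t^*$. Hence claim 1 persists with the same $C_0$, and so it holds for all time. □

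## 4. NASH-DE ALGORITHM ON THE RING

**LEMMA 6.** *Suppose a run starts from an armed profile with $L\ge L_0$ and has length $T\ge10^{4M}X_1$. Then its average is armed with charge $\ln(T/X_1)$.*

PROOF. *(A1).* By claim 3 of Lemma 5, each battery is on with probability at least $1/2$ during $[X_1,2X_1]$. After $X_{j_0}$ its log-odds are at most $-L-\beta t+O(1)$. Its integrated probability of being on therefore lies between $X_1/2$ and $10^{j_0}X_1$. This gives (A1).

*(A2).* Every stage $j$ has a completed activation $k>M$ with $X_k\ge10^{-2M-1}T$. During it, each scheduled action has integrated probability at least $h_0X_k/2$.

A gate fed by $Z_j$ is on during $[X_k,2X_k]$ and off during $[X_{k-1},2X_{k-1}]$, each with probability at least $1/2$. A gate fed by $Z_0$ behaves like one fed by $Z_M$. For $j\ge j_0$, the selector plays action $j$ with probability at least $1/2$ during $[X_k,2X_k]$. All the required averages are thus at least $\pi$.

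*(A3).* After time $X_2$, a gate fed by $Z_j$ is off with probability at least $0.9$ outside the intervals $[2X_{k-1},(K_0+2)X_k]$ with $k\equiv j$. The endpoints of such an interval have ratio at most $6K_0$. So the last one that starts before $T$ leaves at least $T/(6K_0)$ of $[0,T]$ uncovered. The earlier ones and $[0,X_2]$ cover at most $T/(100K_0)$. The average probability of *off* therefore exceeds $1/(10K_0)$.

The same argument applies to the top node of a clock, with the intervals $[2X_k,7X_k]$. By Lemma 4, each of the $O(\ln T)$ complementary intervals contributes only $O(1)$ of non-base play.

In a spike node, activation $k$ contributes at most an absolute constant times $\kappa^2X_k$ of non-base play. The $X_k$ with $2X_k\le T$ sum to at most $T$. The total, including the complementary intervals, is at most $\kappa T$. □

PROOF OF THEOREM 2. *All iterates are armed.* For small $\pi$ there is a rational armed profile with charge $L_0$. Take uniform strategies in the gates and the selector, base probabilities $1/2$ in top nodes, non-base probabilities $\kappa$ in spike nodes, and suitable rational odds in the batteries. Apply Lemma 1 to this profile.

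By Lemma 6, the charge after run $i$ is at most $\ln T_i\le2\ln T_{i+1}$. If $T_0$ is large, then inductively every run satisfies
$$\frac{T}{X_1}\ge\frac{\beta T}{2\max\{L_0,2\ln T\}}\ge\max\{10^{4M},e^{L_0}\}.$$
Hence every iterate is armed with charge at least $L_0$.

*The error after a run.* For a run of length $T$, choose $k$ with $T/X_k\in[K_0/10,K_0]$. Consider the top node of the display that performs activation $k$. Below, $\xi$ denotes any quantity bounded by an absolute constant times $1/K_0+C_1\kappa$.

By Lemma 3, the averaged row and column strategies are within $\xi$, in total variation, of the distributions of $a(\tau)$ and $b(\tau')$. Here $\tau$ and $\tau'$ are independent and uniform on $[4,T/X_k]$. So at the averaged profile the bonus is paid with probability at most $\frac12+\xi$, and columns $0$ and $\nu$ have probability at most $\xi$.

By (A3), all spike nodes have value within $4\kappa$ of $-\theta$ at the averaged profile. By (9), the controls contribute at most $2C_1\kappa$ to any entry. The row agent therefore receives at most
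$$\theta[-\gamma\theta-(1-\gamma)+c/2]+\xi,$$
whereas the shadow row pays at least $\theta[\varsigma+\gamma\theta]-\xi$. No transition leads to this node, so the difference is the gain of a stationary deviation. As $\theta\to1$ and $\xi\to0$, our lower bound on it tends to
$$\min\{2,c+4\gamma\}-c/2.$$
Dividing by $D=2$ gives $\min\{2\gamma,1\}$ for $c=0$, when the game is zero-sum. It gives $\min\{\frac12+\gamma,1\}$ for $c=(2-4\gamma)_+$.

*Three or more agents.* Add to each display a second top node with the same schedule, $A\equiv0$ and no shadow row. Its controls are built as in Lemma 2 with $R^*=0$, and Lemmas 3–6 apply unchanged.

In the state $s^+$ of this node, give agent 3 two actions. Action 0 pays $\theta$ if $|a-b|\le1$ and $-\theta$ otherwise. Action 1 always pays $\theta^2$. These constants are realized as in Lemma 1, without changing the payoffs of agents 1 and 2. Agent 3 has value zero in all other non-absorbing states. Any further agents have zero rewards and no influence.

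The schedule violates $|a-b|\le1$ only on $(K_0+\frac14,K_0+\frac13)$. So the integrated probability of a violation up to time $t$ is at most $(\delta+1/K_0)t+O(\ln(2+t))$. For large $K_0$ and small $\kappa$, the log-odds of action 1 therefore satisfy
$$u(t)\le u(0)-\theta(1-\theta)t/2+O(1).$$
By induction, $u(0)\le0$ in every run, and action 1 has average probability $O(1/T)$. But in the stage chosen above, $|a-b|\le1$ has probability at most $\xi$ at the averaged profile. Switching to action 1 gains at least $\theta^2+\theta-\xi-O(1/T)$, which is arbitrarily close to $D$.

*The initial profile.* To cover $i=0$, add an isolated one-column node with one entry $1$ and many entries $-1$. Its uniform strategy has relative error arbitrarily close to 1. □

## 5. DISCUSSION

For a common run length $T$, Theorems 1 and 2 together say that in each class
$$\sup_{\text{games}}\ \liminf_{T\to\infty}\ \inf_{i\ge0}\operatorname{err}(x^{(i)})=\sup_{\text{games}}\ \limsup_{T\to\infty}\operatorname{err}(x^{(1)})=\varepsilon^*.$$

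Multiplying all rewards by a positive constant rescales time in (1) and preserves relative errors. So for *every* fixed $T>0$ and every requested relative accuracy below $\varepsilon^*$, there is a game with suitably large rewards on which Nash-DE never stops.

This does not contradict the conditional approximation theorem of [1]. It shows that restarts cannot be relied on to establish that theorem's conditions. The failures observed in [1] are attributed mainly to imprecise transition estimates, whereas ours occur with the exact model.

Our games are large and specially constructed, so the result says nothing about the success rate on random games. It also does not cover runs that are short relative to the reward scale, or run lengths that fall faster than Theorem 2 allows.

## 6. CONCLUSION

With an exact model, a uniform start and long runs, the worst-case relative error of Nash-DE is $\min\{2\gamma,1\}$ for two-agent zero-sum games, $\min\{\frac12+\gamma,1\}$ for two-agent general-sum games, and $1$ for more agents. These values already follow from elementary estimates for one run. The ring construction shows that no number of restarts improves them.
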